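\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tv}{d_{\mathrm{TV}}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title{Confidence regions for the true optimum\\
from particle swarm optimization in random coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Particle swarm optimization (PSO) returns a point but no error bar. The
confidence regions of Bruned, Mas and Wlodarczyk assume that the best
positions stagnate or converge quickly, and they cover a limit of the swarm,
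which need not be a minimizer. We construct regions that cover the minimizer
itself, in any dimension, with no assumption on the behavior of the swarm.
Each run is performed after a small independent random change of coordinates.
Suppose that a non-degenerate minimum of a sufficiently smooth cost has been
roughly located by a preliminary screening. As the screening improves, the
probability that the convex hull of $k$ runs contains the minimizer tends to
Wendel's explicit value, uniformly in the number of iterations, the swarm size,
the parameters and the topology. As a lower bound, this holds uniformly over
\emph{all} black-box optimizers, with exact evaluations or independent additive
noise. Without screening, for smooth costs in dimension at least two, the
distance between two runs bounds the gradient in probability. For
scale-invariant costs, such as positive definite quadratics, we give an explicit
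finite-sample region for plain PSO with uniform initialization.
\end{abstract}

\section{Introduction}

Particle swarm optimization \cite{EK} minimizes a cost function by moving a
population of particles. Each is pulled at random towards the best point it
has visited and towards the best point known to its neighbors. The method
needs no gradient and is widely used. Its theory has mostly addressed two
questions.
\begin{itemize}
\item Do the particles settle? Stability conditions are given in
\cite{CK,Poli,CE}, under various hypotheses on the best positions.
\item Do they settle at a minimizer? Dimension one is treated in \cite{SW},
where the algorithm is modified in higher dimension. Very small swarms can
converge to non-optimal points \cite{LW}, and \cite{RSW} gives evidence that
this occurs with the usual parameters on a convex quadratic. Much recent work
concerns regularized or continuous-time models \cite{HQR,BHK,BDY}.
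\end{itemize}

We fix the notation. The cost $f:\R^d\to\R$ is continuous. Particle
$s\in\{1,\dots,S\}$ has position $x_n^s$ and velocity $v_n^s$ at step $n$, and
\begin{equation}\label{pso}
\left\{\begin{aligned}
v_{n+1}^s&=\omega v_n^s+c_1r_{1,n}^s\odot(p_n^s-x_n^s)
+c_2r_{2,n}^s\odot(g_n^s-x_n^s),\\
x_{n+1}^s&=x_n^s+v_{n+1}^s .
\end{aligned}\right.
\end{equation}
The $r_{i,n}^s$ are uniform on $[0,1]^d$, independent of each other and of the
initial state, and $\odot$ is the coordinatewise product. The point $p_n^s$ is
the best of $x_0^s,\dots,x_n^s$, and $g_n^s$ is the best of the $p_n^{s'}$ over
the neighbors $s'$ of $s$. Ties are broken by a fixed order on the indices.
The \emph{output} at step $n$ is the best of $p_n^1,\dots,p_n^S$.

Bruned, Mas and Wlodarczyk \cite{BMW} raised a third question: can PSO produce
a random set that contains the optimum with a prescribed probability? They
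derived such sets from three central limit theorems. These theorems assume
that $p_n^s$ and $g_n^s$ are constant or converge fast, and the sets cover the
limit of these attractors, or a weighted mean of the two limits. Passing from
there to a minimizer $x^*$ of $f$ seems to require a positive answer to the
second question.

We show that it does not. The procedure is Algorithm \ref{algo}, in which
$Q=[-1,1]^d$ and $\Psi$ is an explicit random diffeomorphism at distance
$O(\eps)$ from the identity.

\begin{algorithm}[H]
\caption{Confidence region from $k$ warped runs}\label{algo}
\begin{algorithmic}
\State Take a rough location $x_0$ of the minimizer, a radius $\rho$ and an
amplitude $\eps$.
\For{$i=1$ to $k$, independently,}
\State Draw $\Psi$ and a uniform sign $\sigma$, and set
$\Theta=x_0+\sigma\rho\Psi$.
\State Run PSO, or any other optimizer, on $f\circ\Theta$ over $Q$. Call its
output $Z$ and set $X^i=\Theta(Z)$.
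\EndFor
\State Return $\Lambda=\conv(X^1,\dots,X^k)$.
\end{algorithmic}
\end{algorithm}

Our main result is that, at a non-degenerate minimum of a sufficiently smooth
cost, PSO gives
\begin{equation}\label{wendel}
\PP(x^*\in\Lambda)\longrightarrow
w_{k,d}:=1-2^{1-k}\sum_{i=0}^{d-1}\binom{k-1}{i}
\qquad\text{as}\qquad
\beta:=\frac1\eps\Big(\rho+\frac{\|x_0-x^*\|}{\rho}\Big)\to0 .
\end{equation}
The error is $O(\beta)$, with a constant that does not depend on $n$, $S$,
$\omega$, $c_1$, $c_2$ or the topology. The lower bound $w_{k,d}-O(\beta)$
holds for every optimizer. The diameter of $\Lambda$ is at most twice the
largest error of the runs, so no rate of convergence has to be known.

The reason is a symmetry. Near $x^*$ the cost is invariant under a nonlinear
reflection $T$ about $x^*$. An algorithm that sees only $f\circ\Theta$ cannot
tell $\Theta$ from $T\circ\Theta$. If these two random maps have nearly the same
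law, its error is nearly symmetric, whatever it does.

Hulls of independent estimates were proposed as confidence regions by
Kuchibhotla, Balakrishnan and Wasserman \cite{KBW}, following Hartigan
\cite{Har}. Their method needs control of the median bias. The closest work to
ours, \cite{CaK}, applies it to online optimization algorithms and obtains this
control from a symmetric limit law, which has to be proved for each algorithm.
Here the symmetry is created by the randomization, for all algorithms at once.
Other approaches rely on independent sampling of the cost \cite{dH} or on a
known Lipschitz constant \cite{BCG}. The formula for $w_{k,d}$ is Wendel's
\cite{Wen}. Measures on diffeomorphism groups that are quasi-invariant under
smoother diffeomorphisms are due to Shavgulidze \cite{Sha}; see also
\cite{Kha}. We need a quantitative statement of this kind and prove it
directly, by a smoothing iteration in the style of Nash and Moser \cite{Mos}.

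Section \ref{main} states three theorems. The first is \eqref{wendel}. The
second needs no screening and bounds the gradient of a smooth cost by the
distance between two runs, when $d\ge2$. The third needs no change of
coordinates and applies to scale-invariant costs. Examples and a conclusion
follow. The proofs are in Section \ref{proofs} and in the Appendix.

\section{Main results}\label{main}

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norms.
For a map $u$ we put $[u]_i=\sup\|D^iu\|$ and $\|u\|_m=\max_{0\le i\le m}[u]_i$.
The supremum is over $3Q$, except in the Appendix. The total variation distance
is $\tv(X,Y)=\sup_B|\PP(X\in B)-\PP(Y\in B)|$.

An \emph{optimizer} is a Markov kernel $\mathcal A(F,dz)$ from the continuous
functions $F:Q\to\R$ to $Q$. This covers any measurable randomized rule with
any stopping criterion. The rule may observe $F$ exactly, through comparisons,
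or with independent additive noise. When PSO is used as an optimizer, the
initial positions are independent and uniform on $Q$, and independent of the
initial velocities. Positions outside $Q$ receive the value $+\infty$, and the
run stops after finitely many steps.

We now define $\Psi$. Fix an integer $q\ge2$ and an amplitude $\eps\in(0,1]$,
and set
\[
\kappa=2d+q+4,\qquad N_j=j!\,.
\]
Let $e_1,\dots,e_d$ be the standard basis. Let $\mathcal B_j$ consist of the
vector fields $e_i$, $\cos\langle\nu,z\rangle e_i$ and
$\sin\langle\nu,z\rangle e_i$, where $\nu\in\mathbb Z^d\setminus\{0\}$ has
entries bounded by $N_j$ in absolute value and one vector is kept from each
pair $\pm\nu$. Thus $|\mathcal B_j|=d(2N_j+1)^d$. With independent variables
$U_{j,b}$ uniform on $[-1,1]$, put
\begin{equation}\label{warp}
W_j=\eps a_j\sum_{b\in\mathcal B_j}U_{j,b}\,b,\qquad
a_j=\frac1{4d\,|\mathcal B_j|\,N_j^{q+2}},\qquad
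\Psi=\lim_{L\to\infty}(\id+W_1)\circ\dots\circ(\id+W_L).
\end{equation}
Lemma \ref{lem:warp} shows that $\Psi$ is a $C^q$ diffeomorphism with
$\Psi(Q)\subset2Q$ and $\|\Psi-\id\|_q=O(\eps)$.

A \emph{warped run} is $X=\Theta(Z)$, where $\Theta=x_0+\sigma\rho\Psi$, the
sign $\sigma$ is uniform and independent of $\Psi$, and $Z$ has law
$\mathcal A(f\circ\Theta,\cdot)$ given $(\sigma,\Psi)$.

\subsection{First case: after a preliminary screening}

A single assumption is needed.

\smallskip\noindent
$\mathbf A$: $f$ is of class $C^{\kappa+3}$ near $x^*$, $\nabla f(x^*)=0$, and
the Hessian $H$ of $f$ at $x^*$ is positive definite.

\begin{theorem}\label{th1}
Assume $\mathbf A$ and let $k\ge d+1$. There is a constant $C$, depending only
on $f,x^*,d,q,k$, such that the following holds for every optimizer and all
$x_0\in\R^d$, $\rho>0$, $\eps\in(0,1]$. Let $X,X^1,\dots,X^k$ be independent
warped runs, let $\mathfrak p=\PP(X\ne x^*)$, and let $\beta$ be as in
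\eqref{wendel}. Then, for every nonzero linear form $\ell$,
\begin{equation}\label{median}
\Big|\PP\big(\ell(X)>\ell(x^*)\big)-\frac{\mathfrak p}2\Big|\le C\beta,
\end{equation}
and
\begin{equation}\label{hull}
\Big|\PP\big(x^*\notin\conv(X^1,\dots,X^k)\big)
-\mathfrak p^k(1-w_{k,d})\Big|\le C\beta .
\end{equation}
For PSO, with exact or noisy evaluations, $\mathfrak p=1$.
\end{theorem}

\noindent\textbf{Discussion of the assumptions.}
Nothing is assumed about $p_n^s$ and $g_n^s$, and the parameters need not be
stable. The swarm may converge, oscillate or collapse at a wrong point.

The quantity $\beta$ is small when the window $x_0+\rho Q$ is small and the
error of $x_0$ is much smaller still. This governs the \emph{level} of the
region. Its \emph{size} is at most $2\max_i\|X^i-x^*\|$, which may be
arbitrarily small compared with $\|x_0-x^*\|$, because $C$ does not depend on
the length of the runs.

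The problem handed to the optimizer remains regular. For small $\beta$,
Taylor's formula shows that $\rho^{-2}(f\circ\Theta-f(x^*))$ is within
$O(\eps+\beta)$ of $\frac12\langle z,Hz\rangle$ in $C^q(Q)$.

\smallskip
A plain PSO run can serve as the screening. This gives regions for a
\emph{global} minimizer whose construction involves no unknown constant.

\begin{corollary}\label{cor1}
Let $\Omega$ be compact. Suppose that $f$ has finitely many global minimizers
on $\Omega$, all interior and all satisfying $\mathbf A$. Let $x_0\in\Omega$ be
at least as good as the best of $S_0$ independent uniform points of $\Omega$,
and let $x^*$ be a global minimizer nearest to $x_0$. Apply Algorithm
\ref{algo} with PSO and $\rho=S_0^{-1/(2d)}$. Then, for $k\ge d+1$,
\[
\PP(x^*\in\Lambda)=w_{k,d}+O\big(\eps^{-1}S_0^{-1/(2d)}\big),
\]
and, for $k\ge2$ and each coordinate $l$,
\[
\PP\big(\min_iX^i_l\le x^*_l\le\max_iX^i_l\big)
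=1-2^{1-k}+O\big(\eps^{-1}S_0^{-1/(2d)}\big).
\]
Both estimates are uniform in the number of iterations, the swarm size, the
parameters and the topology of the $k$ runs.
\end{corollary}

Since $w_{k,d}$ is the probability of at least $d$ heads in $k-1$ fair tosses,
a fixed asymptotic level requires $k=2d+O(\sqrt d)$ runs. The smallest box
containing $\lceil\log_2(2d/\alpha)\rceil$ runs has asymptotic level at least
$1-\alpha$.

\subsection{Second case: two runs and no screening}

Here the window is fixed, and we choose units so that $x_0=0$ and $\rho=1$.
Each of the following assumptions defines a residual $R$.

\smallskip\noindent
$\mathbf B_1$: $d\ge2$ and $f$ is of class $C^{\kappa+1}$ near $3Q$. We put
$R=\nabla f$.

\noindent
$\mathbf B_2$: Near $3Q$ we have $f=h\circ G$, where $G$ is a $C^{\kappa+1}$ map
into $\R^d$ with invertible differential, and $h$ is continuous and positively
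homogeneous of some degree. Moreover $\mathcal A(aF,\cdot)=\mathcal A(F,\cdot)$
for all $a>0$. We put $R=(DG)^{-1}G$.

\begin{theorem}\label{th2}
Assume $\mathbf B_1$ or $\mathbf B_2$. Let $X$ be a warped run, and let $Y$ be
any random point of $2Q$ independent of $X$. Then for all $K>0$,
\[
\PP\big(\|R(Y)\|>K\|X-Y\|\big)\le\frac{C\,\|R\|_\kappa}{\eps K},
\]
where $C$ depends only on $d$ and $q$.
\end{theorem}

The point $Y$ may be a second warped run or the output of a plain PSO. Under
$\mathbf B_1$ the cost may be non-convex and degenerate, and almost surely the
two runs can coincide only at a critical point. Assumption $\mathbf B_2$
describes an inverse problem $G(x)=0$ with a misfit $h$ that need not be smooth,
and $-R$ is the Newton step. Its last requirement holds for PSO with exact
evaluations. The bound does not depend on $h$.

Theorem \ref{th2} also supplies the radius $\rho$ when no rate is known for the
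screening, as may happen with noisy evaluations.

\begin{corollary}\label{cor2}
Let $d\ge2$, $k\ge d+1$, and fix $\eps$. Suppose that $f$ is $C^{\kappa+3}$ near
$3Q$ and has exactly one critical point $x^*$ in $2Q$, with positive definite
Hessian. Let $X,Y$ be independent warped runs.
\begin{itemize}
\item[(a)] $\PP(\|Y-x^*\|>K\|X-Y\|)\le C/K$ for all $K>0$, with $C$ independent
of the optimizer.
\item[(b)] Suppose that $\|X-Y\|\to0$ in probability along a sequence of
optimizers. Apply Algorithm \ref{algo}, with any optimizer, to $x_0=Y$ and
$\rho=\|X-Y\|^{1/2}$, and set $\Lambda=\{Y\}$ if $X=Y$. Then
$\liminf\PP(x^*\in\Lambda)\ge w_{k,d}$.
\end{itemize}
\end{corollary}

For such costs, therefore, every consistent optimizer yields asymptotically
valid confidence regions.

\subsection{The plain swarm on a scale-invariant cost}

We return to \eqref{pso} on $\R^d$, with exact evaluations, no confinement and
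no change of coordinates.

\smallskip\noindent
$\mathbf C_1$: For all $u,u'$ and $\lambda>0$, $f(x^*+u)<f(x^*+u')$ if and only
if $f(x^*+\lambda u)<f(x^*+\lambda u')$.

\noindent
$\mathbf C_2$: The initial positions and velocities are independent. The
positions are uniform on a convex body containing $x^*$. The velocities are
either zero, and then $m_0=Sd$, or uniform on a convex body containing $0$, and
then $m_0=2Sd$.

\smallskip
Assumption $\mathbf C_1$ holds when $f$ is an increasing function of a norm of
$x-x^*$. In particular it holds for every linear least squares problem with a
unique solution.

\begin{theorem}\label{th3}
Assume $\mathbf C_{1-2}$. Let $X^1,\dots,X^k$ be the outputs at step $n$ of
$k\ge2$ independent runs, and let $\Delta=\max_{i,j}\|X^i-X^j\|$. For all $n$,
all parameters, all topologies and all $K>1$,
\[
\PP\Big(\max_i\|X^i-x^*\|>K\Delta\Big)
\le\big(1-(1-1/K)^{m_0}\big)^{k-1}\le(m_0/K)^{k-1}.
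\]
In particular, the closed ball with center $X^1$ and radius
$m_0\alpha^{-1/(k-1)}\Delta$ contains $x^*$ with probability at least
$1-\alpha$, for every $\alpha\in(0,1)$.
\end{theorem}

\begin{remark}
On a nearest-neighbor ring, $g_n^s$ depends only on the $2n+3$ particles
closest to $s$. If $S\ge k(2n+3)$, a single run thus contains $k$ independent
neighborhood bests. The proof applies to them, with $2n+3$ in place of $S$ in
$m_0$.
\end{remark}

\section{Examples}

\subsection{Himmelblau's function}

The test function of \cite{BMW} is $f=\|G\|^2$ on $[-10,10]^2$, with
$G(x,y)=(x^2+y-11,\;x+y^2-7)$. The determinant $\det DG=4xy-1$ is nonzero at the
four zeros of $G$, so Corollary \ref{cor1} applies. The hull of nine warped
runs covers the global minimizer selected by the screening with asymptotic
probability $1-9/256\approx0.965$. Six runs give an interval of asymptotic level
$31/32$ for each coordinate.

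\subsection{A curved valley}

Rosenbrock's function $(x-1)^2+a(y-x^2)^2$ has the form required in
$\mathbf B_2$, with $G(x,y)=(x-1,y-x^2)$. Writing $u=(x-1,y-1)$, we find
$R=(u_1,u_2+u_1^2)$, whose norm is comparable to $\|u\|$ on bounded sets. On a
fixed window, Theorem \ref{th2} therefore bounds the distance to the minimizer
with a constant independent of the stiffness $a>0$. The same bound holds when
the two terms of the cost are replaced by $|x-1|$ and $a|y-x^2|$.

\subsection{Affine changes of coordinates are not enough}

Let $d=1$ and $f(x)=e^x-x$, so that $x^*=0$. Consider an optimizer that, given a
convex $F$, returns the midpoint of $\{F\le\min(F(-1),F(1))\}$. If $\Theta$ is
affine and $0$ is interior to $\Theta(Q)$, the output is mapped to the midpoint
of an interval $\{f\le t\}$ with $t>1$. This midpoint is negative, since
$f(a)>f(-a)$ for $a>0$. The hull of such runs never contains $x^*$, however
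small the window and however the affine maps are randomized. So Theorem
\ref{th1} fails if $\Psi$ is replaced by a random affine map close to the
identity.

\section{Conclusion}

Confidence regions for a non-degenerate minimizer of a smooth cost can be
obtained from PSO without any control of its best positions. After a screening
and a small random change of coordinates, the asymptotic level is explicit and
the diameter is at most twice the largest error. The guarantee extends to every
black-box optimizer.

The results have limits. They do not say that the runs are accurate: if the
swarm collapses prematurely, further iterations will not shrink the region to a
point. The smoothness required in Theorems \ref{th1} and \ref{th2} grows with
$d$, and we have not made their constants explicit. Those theorems concern the
exact map $\Psi$. Its first $L$ factors approximate it within
$\eps/((L+1)!)^{q+2}$, but they are costly in high dimension, and we report no
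simulations. Noise whose law depends on the point $x$ is not covered. Finally,
we do not know whether plain PSO satisfies a bound like that of Theorem
\ref{th2} for general smooth costs.

\section{Derivations of the results}\label{proofs}

The letter $C$ denotes constants that may change from line to line. They never
depend on the optimizer or on $x_0,\rho,\eps$, except that $\eps$ is fixed in
Corollary \ref{cor2}. Random maps are viewed as elements of $C(Q,\R^d)$. Two
lemmas are common to the first two cases.

\begin{lemma}\label{lem:warp}
There is $C=C(d,q)$ with the following properties.
\begin{itemize}
\item[(a)] The limit in \eqref{warp} exists and is a $C^q$ diffeomorphism of
$\R^d$, with $\Psi(Q)\subset2Q$ and $\|\Psi-\id\|_q\le C\eps$.
\item[(b)] For every $C^\kappa$ map $\Phi:3Q\to\R^d$,
$\;\tv(\Phi\circ\Psi,\Psi)\le C\|\Phi-\id\|_\kappa/\eps$.
\end{itemize}
\end{lemma}

This lemma is proved in the Appendix.

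\begin{lemma}\label{lem:transfer}
Let $T$ be a $C^\kappa$ map on $x_0+3\rho Q$ with $f\circ T=f$, and set
$\widetilde T(w)=(T(x_0+\rho w)-x_0)/\rho$. Then every warped run $X$ satisfies
\[
\tv(T(X),X)\le\frac{C(d,q)}\eps\,
\min_{\tau=\pm1}\|\widetilde T-\tau\,\id\|_\kappa .
\]
If $\mathcal A(aF,\cdot)=\mathcal A(F,\cdot)$ for all $a>0$, it is enough that
$f\circ T$ be a positive multiple of $f$.
\end{lemma}

\begin{proof}
Given $\Theta=\theta$, the law of $X$ is
$\mathcal K(\theta,B)=\mathcal A(f\circ\theta,\theta^{-1}B)$. The hypothesis
gives $\mathcal K(T\circ\theta,B)=\mathcal K(\theta,T^{-1}B)$. Hence the laws
of $T(X)$ and $X$ are the images, under the same kernel $\mathcal K$, of the
laws of $T\circ\Theta$ and $\Theta$. So
$\tv(T(X),X)\le\tv(T\circ\Theta,\Theta)$.

Fix $\tau=\pm1$ and let $\Phi_\sigma(w)=\tau\sigma\widetilde T(\sigma w)$. Then
\[
\|\Phi_\sigma-\id\|_\kappa=\|\widetilde T-\tau\,\id\|_\kappa,
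\qquad T\circ\Theta=x_0+\tau\sigma\rho\,\Phi_\sigma\circ\Psi .
\]
Apply Lemma \ref{lem:warp}(b) conditionally on $\sigma$, and note that
$x_0+\tau\sigma\rho\Psi$ has the law of $\Theta$.
\end{proof}

\subsection{First case: after a preliminary screening}

\noindent\textbf{Proof of Theorem \ref{th1}.}
By enlarging $C$ we may assume that $\beta$ is below any fixed positive
constant. Then $\rho$ is small and $\|x_0-x^*\|\le\rho$, so every point of
$x_0+3\rho Q$ is within $C\rho$ of $x^*$.

We use the usual Morse coordinates. For small $u$ let
\[
B(u)=\int_0^1(1-t)D^2f(x^*+tu)\,dt,\qquad \chi(x^*+u)=B(u)^{1/2}u .
\]
The map $\chi$ is $C^{\kappa+1}$, and $M=D\chi(x^*)=(H/2)^{1/2}$ is invertible.
Thus $\chi$ is a diffeomorphism from a neighborhood of $x^*$ onto a ball
centered at $0$. Taylor's formula gives $f=f(x^*)+\|\chi\|^2$. For every
orthogonal matrix $O$, the map $T_O=\chi^{-1}\circ O\circ\chi$ therefore fixes
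$x^*$ and preserves $f$.

Put $\xi=\chi(X)$. When $X\neq x^*$, that is $\xi\ne0$, put
$\hat\xi=\xi/\|\xi\|$ and $\zeta=M(X-x^*)/\|\xi\|$. Since
$\chi(x)-M(x-x^*)=O(\|x-x^*\|^2)$, there is a constant $C_1$ with
\begin{equation}\label{close}
\|\zeta-\hat\xi\|\le C_1\rho .
\end{equation}

\smallskip\noindent\textbf{First step:} \emph{the law of $\xi$ is nearly
symmetric, and small rotations change it little.}

Take $T=T_{-I}$. The map $E(x)=T(x)+x-2x^*$ vanishes at $x^*$ together with its
differential, and
\[
\widetilde T(w)+w=\big(E(x_0+\rho w)+2(x^*-x_0)\big)/\rho .
\]
Hence $\|\widetilde T+\id\|_\kappa\le C(\rho+\|x_0-x^*\|/\rho)$, and Lemma
\ref{lem:transfer} gives
\begin{equation}\label{sym}
\tv(-\xi,\xi)\le C\beta .
\end{equation}
Next take $T=T_{\exp(tJ)}$, with $J$ antisymmetric, $\|J\|\le1$ and $|t|\le1$.
Since $\chi$ and $\chi^{-1}$ are $C^{\kappa+1}$, the derivative $\partial_tT$ is
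bounded in $C^\kappa$ on a fixed neighborhood of $x^*$. So $T-\id$ has
$C^\kappa$ norm at most $C|t|$ there, and it vanishes at $x^*$. It follows that
$\|\widetilde T-\id\|_\kappa\le C|t|$, whence
\begin{equation}\label{rot}
\tv(e^{tJ}\xi,\xi)\le C|t|/\eps .
\end{equation}

\smallskip\noindent\textbf{Second step:} \emph{for every unit vector $e$ and
every $\eta>0$,}
\begin{equation}\label{slab}
\PP\big(\xi\ne0,\ |\langle e,\hat\xi\rangle|\le\eta\big)\le C\eta/\eps .
\end{equation}

We may assume $\eta\le1/(4d)$. For $d=1$ the event is then empty. For $d\ge2$,
complete $e$ to an orthonormal basis $e,b_2,\dots,b_d$. Let $\vartheta_i$ be the
polar angle, measured from $b_i$, of the projection of $\xi$ on the plane
spanned by $b_i$ and $e$, whenever this projection is nonzero. On the event in
\eqref{slab}, some $i$ satisfies $|\langle b_i,\hat\xi\rangle|\ge(2d)^{-1/2}$.
For this $i$, the angle $\vartheta_i$ is within $\sqrt{2d}\,\eta$ of $0$ or
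$\pi$.

Let $\mu$ be the sub-probability law of $\vartheta_i$, extended
$2\pi$-periodically to $\R$. For $a\le a'<a+2\pi$ and $0<t\le1$, inequality
\eqref{rot} for rotations of this plane gives
\[
\mu[a,a+t)-\mu[a',a'+t)=\mu[a,a')-\mu[a+t,a'+t)\le Ct/\eps .
\]
Averaging over $a'$ yields $\mu[a,a+t)\le Ct/\eps+t/(2\pi)$. A union bound over
$i$ and the two arcs proves \eqref{slab}.

\smallskip\noindent\textbf{Third step:} \emph{proof of \eqref{median} and
\eqref{hull}.}

Up to a positive factor, $\ell(u)=\langle e,Mu\rangle$ for a unit vector $e$.
By \eqref{slab}, the event $\{\xi\ne0,\langle e,\xi\rangle=0\}$ is null. So
\eqref{sym} gives $\PP(\langle e,\xi\rangle>0)=\mathfrak p/2+O(\beta)$. By
\eqref{close} and \eqref{slab}, the signs of $\langle e,\xi\rangle$ and
$\ell(X-x^*)$ differ with probability at most $C\rho/\eps\le C\beta$. This
proves \eqref{median}.

Define $\xi^i,\hat\xi^i,\zeta^i$ from $X^i$ as above. Let $\mathcal E$ be the
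event that all $\xi^i$ are nonzero, so that $\PP(\mathcal E)=\mathfrak p^k$.
Let $\mathcal E_\eta\subset\mathcal E$ be the event that each $\hat\xi^i$ is at
distance more than $\eta$ from the span of any $d-1$ others. Such a span lies in
a hyperplane independent of $\xi^i$. Conditioning and \eqref{slab} therefore
give
\begin{equation}\label{general}
\PP(\mathcal E\setminus\mathcal E_\eta)\le C\eta/\eps .
\end{equation}
In particular, almost surely on $\mathcal E$, any $d$ of the $\xi^i$ are
linearly independent.

Wendel's theorem \cite{Wen} states the following. If any $d$ of the vectors
$y_1,\dots,y_k\in\R^d$ are linearly independent, and $\tau_1,\dots,\tau_k$ are
independent uniform signs, then $0\in\conv(\tau_1y_1,\dots,\tau_ky_k)$ with
probability $w_{k,d}$. Take the signs independent of the runs. By \eqref{sym},
the families $(\tau_i\xi^i)_i$ and $(\xi^i)_i$ are within $Ck\beta$ in total
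variation. Off $\mathcal E$ both hulls contain $0$. Hence
\begin{equation}\label{hullxi}
\PP\big(0\notin\conv(\xi^1,\dots,\xi^k)\big)
=\mathfrak p^k(1-w_{k,d})+O(\beta).
\end{equation}

It remains to return to the original coordinates. Take $\eta=2dC_1\rho$ and
work on $\mathcal E_\eta$. For $0\le t\le1$ put
$y_i(t)=(1-t)\hat\xi^i+t\zeta^i$. For any set $I$ of $d$ indices and any real
coefficients $\lambda_i$, \eqref{close} gives
\[
\Big\|\sum_{i\in I}\lambda_iy_i(t)\Big\|
\ge(\eta-dC_1\rho)\max_{i\in I}|\lambda_i| .
\]
So any $d$ of the $y_i(t)$ are linearly independent. A boundary point of their
hull is a convex combination of at most $d$ of them, by Carath\'eodory's theorem
in a supporting hyperplane. Thus $0$ is never a boundary point. The set of $t$
for which the hull contains $0$ is then both open and closed in $[0,1]$.
Multiplying the vectors by positive scalars, or by $M^{-1}$, does not affect
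whether their hull contains $0$. Consequently, on $\mathcal E_\eta$,
\[
0\in\conv(\xi^1,\dots,\xi^k)\iff x^*\in\conv(X^1,\dots,X^k).
\]
Off $\mathcal E$ both statements are true. Now \eqref{general} and
\eqref{hullxi} give \eqref{hull}.

\smallskip\noindent\textbf{Last step:} \emph{$\mathfrak p=1$ for PSO.}

Condition on $\Theta$, the initial velocities and the vectors $r_{i,n}^s$. Fix
a number of steps, and prescribe which visited position plays the role of each
$p_n^s$, of each $g_n^s$ and of the output. There are countably many such
prescriptions. Under each of them, \eqref{pso} makes the output an affine
function of the initial positions. This function is onto $\R^d$, because
translating all initial positions by a vector translates the output by the same
vector. The initial positions have a density, so the value $\Theta^{-1}(x^*)$
has probability zero. The actual run follows one of the prescriptions, whether
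or not the evaluations are noisy. \qed

\medskip\noindent\textbf{Proof of Corollary \ref{cor1}.}
Let $\mathcal M$ be the set of global minimizers. By $\mathbf A$ and
compactness, $f-\min_\Omega f$ is bounded above and below on $\Omega$ by
positive multiples of $\dist(\cdot,\mathcal M)^2$. So $\|x_0-x^*\|$ is at most
$C$ times the distance from $\mathcal M$ to the nearest of the $S_0$ uniform
points. That distance exceeds $t$ with probability at most $e^{-cS_0t^d}$, for
some $c>0$. Hence $\EE\|x_0-x^*\|\le CS_0^{-1/d}$ and
$\EE\beta\le C\eps^{-1}S_0^{-1/(2d)}$. Apply Theorem \ref{th1} conditionally on
$x_0$. For the intervals, use \eqref{median} with both signs of the $l$-th
coordinate: the interval misses $x_l^*$ exactly when all $k$ runs fall strictly
on the same side. \qed

\subsection{Second case: two runs and no screening}

\noindent\textbf{Proof of Theorem \ref{th2}.}
By independence we may fix $Y=y$, and we may assume $R(y)\ne0$.

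Under $\mathbf B_1$, choose an antisymmetric matrix $J$ with $\|J\|=1$ and
$\|JR(y)\|=\|R(y)\|$. This is possible because $d\ge2$. The field $V=JR$ is
orthogonal to $\nabla f$, so its flow $T_t$ preserves $f$. Under $\mathbf B_2$,
take $V=R$. Its flow satisfies $G\circ T_t=e^tG$, so $f\circ T_t$ is a positive
multiple of $f$. In both cases $\|V(y)\|=\|R(y)\|$ and
$\|V\|_\kappa\le\|R\|_\kappa$.

For small $t$ the flow is defined on $3Q$, and
$(T_t-\id)/t=t^{-1}\int_0^tV\circ T_{t'}\,dt'$ tends to $V$ in $C^\kappa(3Q)$.
Let $\varphi$ be smooth with $|\varphi|\le1$. Lemma \ref{lem:transfer} bounds
$|\EE\varphi(T_t(X))-\EE\varphi(X)|$. Dividing by $t$ and letting $t\to0$, we get
\begin{equation}\label{stein}
\big|\EE\langle V(X),\nabla\varphi(X)\rangle\big|\le C\|R\|_\kappa/\eps .
\end{equation}

Let $e=V(y)/\|V(y)\|$ and $\eta=\|R(y)\|/K$. With $u=x-y$ and
$\lambda=(\|u\|^2+\eta^2)^{1/2}$, choose $\varphi(x)=\langle e,u\rangle/\lambda$.
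Then $\nabla\varphi=\lambda^{-1}(I-uu^{\mathsf T}/\lambda^2)e$, and the matrix
in parentheses has its eigenvalues in $[\eta^2/\lambda^2,1]$. So
$\|\nabla\varphi\|\le1/\lambda$ and
$\langle e,\nabla\varphi\rangle\ge\eta^2/\lambda^3$. Since
$\|V(x)-V(y)\|\le[V]_1\|u\|$ on $2Q$,
\[
\langle V(x),\nabla\varphi(x)\rangle
\ge\|V(y)\|\frac{\eta^2}{\lambda^3}-[V]_1
\ge2^{-3/2}K\,\mathbf 1_{\{\|x-y\|\le\eta\}}-\|R\|_\kappa .
\]
Together with \eqref{stein} and $\eps\le1$, this gives
$\PP(\|X-y\|\le\eta)\le C\|R\|_\kappa/(\eps K)$. \qed

\medskip\noindent\textbf{Proof of Corollary \ref{cor2}.}
Non-degeneracy and compactness give $\|y-x^*\|\le C\|\nabla f(y)\|$ on $2Q$, so
(a) follows from Theorem \ref{th2}. By (a), outside an event of probability
$C/K$, either $X=Y=x^*$ or the second stage has
$\beta\le(1+K)\|X-Y\|^{1/2}/\eps$. Theorem \ref{th1}, applied conditionally on
$(X,Y)$, gives $\liminf\PP(x^*\in\Lambda)\ge w_{k,d}-C/K$. Let $K\to\infty$.
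\qed

\subsection{The plain swarm on a scale-invariant cost}

\noindent\textbf{Proof of Theorem \ref{th3}.}
The vector $(x_0^s-x^*,v_0^s)_s$, with the velocities omitted if they are zero,
is uniform on a convex body of $\R^{m_0}$ containing $0$. In polar coordinates
it equals $U^{1/m_0}\Xi$, where $U$ is uniform on $(0,1)$ and independent of
$\Xi$.

Multiply this vector by $\lambda>0$ and keep the $r_{i,n}^s$ fixed. By
induction on $n$, all $x_n^s-x^*$ and $v_n^s$ are multiplied by $\lambda$:
equation \eqref{pso} is linear, and by $\mathbf C_1$ no comparison changes.
Therefore
\[
X^i-x^*=U_i^{1/m_0}Z^i ,
\]
where the $U_i$ are independent, uniform, and independent of the $Z^i$. This is
the generalized unimodality of Olshen and Savage \cite{OS}.

Condition on the $Z^i$. If one of them vanishes, then
$\max_i\|X^i-x^*\|\le\Delta$ and the event of the theorem does not occur.
Otherwise the variables $L_i=-m_0\log\|X^i-x^*\|$ are independent standard
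exponential variables shifted by constants. Since
$\Delta\ge\max_i\|X^i-x^*\|-\min_i\|X^i-x^*\|$, the event implies
\[
\max_iL_i-\min_iL_i<t:=-m_0\log(1-1/K).
\]
Given the index and the value of the minimum, the other $k-1$ excesses over it
are independent. By lack of memory, each is a standard exponential variable
plus a nonnegative constant. The probability is thus at most
$(1-e^{-t})^{k-1}$, which is the first bound. The second follows from
Bernoulli's inequality. \qed

\appendix
\section{Proof of Lemma \ref{lem:warp}}

In this appendix, suprema are over $\R^d$, ``periodic'' means
$2\pi\mathbb Z^d$-periodic, and constants depend only on $d$ and $q$. We write
\[
\psi_j=\id+W_j,\qquad \Psi_0=\id,\qquad
\Psi_L=\psi_1\circ\dots\circ\psi_L,\qquad m=\kappa-1=2d+q+3 .
\]
Every $b\in\mathcal B_j$ satisfies $[b]_i\le(\sqrt d\,N_j)^i$, so
\begin{equation}\label{Wj}
[W_j]_i\le\frac{\eps\,d^{i/2}}{4d}\,N_j^{i-q-2}\qquad(i\ge0).
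\end{equation}

\noindent\textbf{Part (a).}
By \eqref{Wj}, both $\sum_j[W_j]_0$ and $\sum_j[W_j]_1$ are less than $1/2$.
Hence $[\Psi_L-\id]_0<1/2$, and $\Psi_L$ multiplies distances by factors between
$1/2$ and $2$. In particular $[\Psi_L-\Psi_{L-1}]_0\le2[W_L]_0$, so $\Psi_L$
converges uniformly and $\Psi(Q)\subset2Q$.

The periodic maps $u_L=\Psi_L-\id$ satisfy $u_L=u_{L-1}\circ\psi_L+W_L$. Since
$\|W_L\|_{q+1}\le C\eps/L!$, the chain rule gives
\[
\|u_L\|_{q+1}\le(1+C/L!)\,\|u_{L-1}\|_{q+1}+C\eps/L! .
\]
So $\sup_L\|u_L\|_{q+1}\le C\eps$, and the convergence holds in $C^q$ by the
Arzel\`a--Ascoli theorem. The limit is $C^q$ and bi-Lipschitz, hence a
diffeomorphism of $\R^d$.

\medskip\noindent\textbf{Part (b).}
We show that moving the values of $\Psi$ along a smooth vector field amounts to
a summable shift of the variables $U_{j,b}$. Each factor $\psi_j$ absorbs the
low frequencies of the field and passes a much smaller field to the next one.

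\smallskip\noindent\emph{First step: the successive fields.}
Let $\theta$ be a real even Schwartz function whose Fourier transform is
supported in $(-1,1)^d$ and equals $1$ near $0$. Its integral is $1$ and its
other moments vanish. For a periodic field $V$ put
$\Pi_jV(z)=\int V(z-y/N_j)\theta(y)\,dy$. Then $\Pi_jV$ lies in the span of
$\mathcal B_j$, and
\begin{equation}\label{smooth}
[\Pi_jV]_i\le C[V]_i,\qquad [V-\Pi_jV]_0\le CN_j^{-m}[V]_m ,
\end{equation}
the second bound by Taylor's formula. Given a deterministic periodic $C^m$
field $V$, define
\begin{equation}\label{rec}
V_1=V,\qquad V_{j+1}=(D\psi_j)^{-1}\big(V_j\circ\psi_j-\Pi_jV_j\big).
\end{equation}
Each $V_j$ is periodic, is $C^m$, and depends only on $W_1,\dots,W_{j-1}$. We
claim that for some constant $C_0$ and all values of the $U_{j,b}$,
\begin{equation}\label{decay}
[V_j]_0\le2C_0^{j-1}N_{j-1}^{-m}\|V\|_m .
\end{equation}

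Let $\lambda_j=[V_j]_m+N_{j-1}^m[V_j]_0$. Since $\lambda_1\le2\|V\|_m$, it
suffices to prove $\lambda_{j+1}\le C_0\lambda_j$. Write $N=N_{j-1}$, so that
$N_j=jN$. The Landau--Kolmogorov inequality
$[V_j]_i\le C[V_j]_0^{1-i/m}[V_j]_m^{i/m}$ gives
\[
[V_j]_i\le C\lambda_jN^{i-m}\qquad(0\le i\le m).
\]
Since $j^{2m}/j!$ is bounded, \eqref{Wj} gives
\[
[W_j]_i\le CN_j^{i-2}=C\,\frac{j^{i-1}}{j!}\,N^{i-1}\le Cj^{-m}N^{i-1}
\qquad(0\le i\le m+1).
\]
Thus $[\psi_j]_i\le CN^{i-1}$ for $1\le i\le m+1$. As $\|(D\psi_j)^{-1}\|\le2$,
it follows that $[(D\psi_j)^{-1}]_i\le CN^i$ for $i\le m$.

For $1\le i\le m$, the derivative $D^i(V_j\circ\psi_j)$ is a sum of boundedly
many terms $(D^lV_j\circ\psi_j)(D^{i_1}\psi_j,\dots,D^{i_l}\psi_j)$ with
$i_1+\dots+i_l=i$. Each is at most $C\lambda_jN^{l-m}N^{i-l}$. With
\eqref{smooth}, this shows that
$[V_j\circ\psi_j-\Pi_jV_j]_i\le C\lambda_jN^{i-m}$ for $0\le i\le m$. Leibniz's
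rule in \eqref{rec} then gives $[V_{j+1}]_m\le C\lambda_j$. Finally,
\[
[V_{j+1}]_0\le2\big([V_j]_1[W_j]_0+[V_j-\Pi_jV_j]_0\big)
\le C\lambda_j\big(N^{1-m}j^{-m}N^{-1}+N_j^{-m}\big)\le C\lambda_jN_j^{-m}.
\]
So $\lambda_{j+1}\le C_0\lambda_j$, which proves \eqref{decay}.

\smallskip\noindent\emph{Second step: integration by parts.}
Write $\Pi_jV_j=\sum_{b\in\mathcal B_j}\gamma_{j,b}\,b$. The Fourier
coefficients $\gamma_{j,b}$ depend only on $W_1,\dots,W_{j-1}$, and
$|\gamma_{j,b}|\le C[V_j]_0$. For every $L\ge0$,
\begin{equation}\label{identity}
V\circ\Psi_L=\sum_{j=1}^L\sum_{b\in\mathcal B_j}
\frac{\gamma_{j,b}}{\eps a_j}\,\frac{\partial\Psi_L}{\partial U_{j,b}}
+(D\Psi_L)V_{L+1}.
\end{equation}
This is clear for $L=0$. To pass from $L$ to $L+1$, compose on the right with
$\psi_{L+1}$. In the double sum, $\Psi_L$ becomes $\Psi_{L+1}$. By \eqref{rec},
the last term becomes
\[
(D\Psi_L\circ\psi_{L+1})\big(\Pi_{L+1}V_{L+1}+(D\psi_{L+1})V_{L+2}\big)
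=\sum_{b\in\mathcal B_{L+1}}\frac{\gamma_{L+1,b}}{\eps a_{L+1}}\,
\frac{\partial\Psi_{L+1}}{\partial U_{L+1,b}}+(D\Psi_{L+1})V_{L+2},
\]
as required.

Fix a finite family $\mathbf z$ of points of $Q$. Maps and vector fields act on
such families point by point. Let $\varphi$ be a $C^1$ function of such a
family, with $|\varphi|\le1$. Since $\gamma_{j,b}$ does not depend on $U_{j,b}$,
integrating first in this variable gives
\[
\Big|\EE\Big[\gamma_{j,b}\,\frac{\partial}{\partial U_{j,b}}
\varphi(\Psi_L(\mathbf z))\Big]\Big|
=\frac12\Big|\EE\Big[\gamma_{j,b}\,
\varphi(\Psi_L(\mathbf z))\Big|_{U_{j,b}=-1}^{U_{j,b}=1}\Big]\Big|
\le\sup|\gamma_{j,b}| .
\]
Pair \eqref{identity} with $\nabla\varphi(\Psi_L(\mathbf z))$, take
expectations, and let $L\to\infty$. The last term tends to $0$ by
\eqref{decay}, because $\|D\Psi_L\|\le2$ and all points stay in $2Q$. Since
$|\mathcal B_j|/a_j\le CN_j^{m-1}$ and $N_j^{m-1}N_{j-1}^{-m}=j^m/j!$, we obtain
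\begin{equation}\label{ibp}
\big|\EE\big\langle\nabla\varphi(\Psi(\mathbf z)),V(\Psi(\mathbf z))\big\rangle\big|
\le\frac{C\|V\|_m}\eps\sum_{j\ge1}\frac{C_0^{j}\,j^m}{j!}
\le\frac{C\|V\|_m}\eps .
\end{equation}
The constant depends neither on $\varphi$ nor on the number of points.

\smallskip\noindent\emph{Third step: from fields to maps.}
Multiply $\Phi-\id$ by a fixed smooth cutoff, equal to $1$ on $2Q$ and supported
in the interior of $3Q$. Extend the result periodically, which is possible
since $3<\pi$. This gives a periodic field $u$ with
$\|u\|_\kappa\le C\|\Phi-\id\|_{C^\kappa(3Q)}$, and
$\Phi\circ\Psi=(\id+u)\circ\Psi$ on $Q$. If $\|u\|_\kappa>1/2$, the bound (b)
is trivial.

Otherwise, for $0\le t\le1$, set $V^t=(I+tDu)^{-1}u$ and
$\varphi_t=\varphi\circ(\id+tu)$. Then $\|V^t\|_m\le C\|u\|_\kappa$,
$|\varphi_t|\le1$ and $\partial_t\varphi_t=\langle\nabla\varphi_t,V^t\rangle$.
Apply \eqref{ibp} to $(\varphi_t,V^t)$ and integrate over $t$:
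\[
\big|\EE\varphi(\Phi\circ\Psi(\mathbf z))-\EE\varphi(\Psi(\mathbf z))\big|
\le C\|u\|_\kappa/\eps .
\]
Bounded $C^1$ functions determine the total variation distance in finite
dimension. So the same bound holds for the difference of the probabilities of
any cylinder set. The cylinder sets form an algebra that generates the Borel
$\sigma$-field of $C(Q,\R^d)$, so the bound extends to all Borel sets. \qed

\end{document}
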